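# Convergence and Growth of Asynchronous Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Merke and Schoknecht (2004) characterised convergence and boundedness for the iteration of one affine map, which models synchronous reinforcement learning (RL) with linear function approximation. We extend their theorem to finitely many affine maps applied in arbitrary order. Our only hypothesis is a spectral gap: eigenvalues of products must not approach the unit circle from inside. The gap is automatic for one map and necessary for convergence. Under it we give a necessary and sufficient condition for boundedness, and prove that worst-case growth is either exponential or of exact order $k^p$ with an integer $p$. No positivity, integrality or simplicity of eigenvalues is required, so the theorem also extends the known growth classifications for matrix products. Both conclusions can fail without the gap. As an application we determine which asynchronous linear RL algorithms stay bounded for all update orders and all bounded rewards.

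## 1. Introduction

Policy evaluation in Reinforcement Learning (RL) estimates a value function from observed transitions. With linear function approximation, an update of TD(0) or of the residual gradient algorithm (Baird, 1995) is an affine map of the weights. A synchronous algorithm uses all transitions in every step and therefore iterates a single map. In (Merke & Schoknecht, 2004) convergence and boundedness of this iteration were characterised by spectral conditions and a range condition. Convergence criteria of the same type cover fitted Q-iteration and target networks (Wu et al., 2025).

An asynchronous algorithm processes transitions or batches in a varying order, so it switches between several affine maps. Boundedness is then undecidable in general, even for linear maps (Blondel & Tsitsiklis, 2000). Growth can be sublinear (Protasov & Jungers, 2015), and every real exponent $p\ge0$ occurs (Colbrook & Stepaniants, 2026).

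Exact results are known for several separate classes.

- In (Bell et al., 2016) growth was shown to have integer degree if all nonzero eigenvalues of all products are roots of unity.
- In (Protasov & Jungers, 2015) a boundedness criterion and integer degree were obtained if the diagonal blocks have dominant products with simple leading eigenvalues.
- Linear families whose infinite products converge were analysed in (Daubechies & Lagarias, 1992; Vladimirov et al., 2000).
- Relaxed projections onto finitely many affine subspaces have bounded trajectories (Meshulam, 1996). See (Bauschke & Tung, 2026) for Hilbert spaces, which we do not treat.

In finite dimensions all these classes have a spectral gap below the unit circle. Our main theorem shows that this property alone suffices. If no product has spectral radius above one, boundedness reduces to the Merke–Schoknecht conditions for finitely many explicit auxiliary iterations, and growth has an integer degree. Products may have irrational rotations, multiple eigenvalues and nonzero contracting eigenvalues at the same time.

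A related separation hypothesis was used for the finiteness property in (Dai & Kozyakin, 2011). Our proof adapts the isolated cut-point argument of (Rabin, 1963) and uses factorisation forests (Simon, 1990), an established tool for boundedness problems (see, e.g., Czerwiński et al., 2022). Obtaining lower growth bounds from a nilpotent ideal follows an idea of (Bell et al., 2016).

## 2. Convergence Results

Let $\phi_i(x)=A_ix+b_i$, $i=1,\dots,m$, be affine maps of $\mathbb K^n$, where $\mathbb K\in\{\mathbb R,\mathbb C\}$. We study

$$x(k+1)=A_{i_k}x(k)+b_{i_k}\tag{1}$$

for all start values and all orders $(i_k)$, and distinguish three properties.

- $\texttt{Conv}(A,b)$: all trajectories converge to the same point.
- $\texttt{CondConv}(A,b)$: every trajectory converges.
- $\texttt{Bounded}(A,b)$: every trajectory is bounded.

For a word $w=i_1\cdots i_k$ put $\phi_w=\phi_{i_1}\circ\dots\circ\phi_{i_k}$ and write $\phi_w(x)=A_wx+b_w$. Words are nonempty unless stated otherwise. Worst-case growth is measured by

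$$g(k)=1+\max\{\|\phi_w(x)\| : |w|\le k,\ \|x\|\le1\}.$$

The symbol $\asymp$ denotes equality up to positive constant factors, and $\rho$ denotes the spectral radius. For $0\le q<1$ and a square matrix $M$ define

$$\begin{aligned}
\texttt{Gap}_q(A)&:\Longleftrightarrow \text{no } A_w \text{ has an eigenvalue with } q<|\lambda|<1,\\
\texttt{Rad}(A)&:\Longleftrightarrow \rho(A_w)\le1\text{ for all }w,\\
\texttt{CondE}(M)&:\Longleftrightarrow \text{all eigenvalues of } M \text{ of modulus one are semisimple.}
\end{aligned}$$

The boundedness part of the theorem in (Merke & Schoknecht, 2004) states that

$$\begin{pmatrix}M&h\\0&1\end{pmatrix}\text{ is power bounded}\iff\rho(M)\le1\wedge\texttt{CondE}(M)\wedge h\in\operatorname{Im}(I-M).\tag{2}$$

We begin with a homogeneous family $B=(B_1,\dots,B_m)$ of complex $d\times d$ matrices. It is *bounded* if the set of all products $B_w$ is bounded, and *$q$-separated* if $\texttt{Gap}_q(B)\wedge\texttt{Rad}(B)$ holds. A block triangular family is $q$-separated exactly when its diagonal blocks are.

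For a finite nonempty set $W$ of words let

$$S_W(B)=\frac1{|W|}\sum_{w\in W}B_w\otimes\overline{B_w}.$$

If $Y_k$ is a product of $k$ independent factors $B_w$ with $w$ uniform on $W$, then $S_W(B)^k=\mathbb E[Y_k\otimes\overline{Y_k}]$. Hence $S_W(B)$ is power bounded if and only if $\sup_k\mathbb E\|Y_k\|^2<\infty$. Finally, put

$$L(d,q)=(d^4+1)\left(\frac9{1-q}\right)^{2d4^d}.$$

**Proposition 1** *Let $B$ be $q$-separated.*

*(a) $B$ is bounded if and only if $S_W(B)$ is power bounded for every nonempty set $W$ of words of length at most $L(d,q)$.*

*(b) Suppose that, for some $N\ge1$, all eigenvalues of modulus one of all $B_w$ satisfy $\lambda^N=1$. Then $B$ is bounded if and only if $\texttt{CondE}(B_w)$ holds for all $w$.*

*(c) Let $p+1$ be the least number of diagonal blocks in a simultaneous block triangular form of $B$ whose diagonal blocks are bounded families. Then $1+\max_{|w|\le k}\|B_w\|\asymp k^p$.*

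The proof needs four lemmas. The first collects standard facts. Throughout, $\operatorname{cl}$ denotes closure and $c,C$ denote positive constants.

**Lemma 1** *Let $T$ be a semigroup of complex $d\times d$ matrices.*

*(i) If $T$ is irreducible and $\rho\le1$ on $T$, then $T$ is bounded.*

*(ii) If $T$ is bounded and $\sup_T\rho<1$, then products of $k$ elements of $T$ decay geometrically in $k$, uniformly in the factors.*

*(iii) Let $X$ be a bounded set of block triangular matrices with $s$ diagonal blocks, each generating a bounded semigroup. Products of $k$ elements of $X$ are $O(k^{s-1})$. They are bounded if products decay geometrically in all diagonal blocks but one.*

Proof: (i) By Burnside's theorem $T\cup\{I\}$ contains a basis $u_j$ of the full matrix algebra. The functionals $t\mapsto\operatorname{tr}(tu_j)$ are coordinates, and they are bounded by $d$ on $T$.

(ii) Suppose that for every $k$ some product of $k$ elements has norm above $1/2$. Its prefixes are bounded and bounded away from zero, so two of them, $P_k$ and $P_kt_k$ with $t_k\in T$, are at distance $o(1)$. A limit gives $Pt=P\ne0$ with $t\in\operatorname{cl}T$, contradicting $\rho(t)<1$. Thus for some $k$ all products of $k$ elements have norm at most $1/2$.

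(iii) Expand a product blockwise. Each term consists of at most $s$ runs in distinct diagonal blocks, joined by bounded off-diagonal factors. There are $O(k^{s-1})$ terms. In the second case, the run lengths in the decaying blocks determine the remaining length, and the sum over them is dominated by a product of geometric series. ♢

In particular, $p$ in Proposition 1 exists and is less than $d$.

Let $\kappa(t)$ be the number of eigenvalues of $t$ of modulus one, counted with multiplicity. The gap forces this number to be computed by a finite semigroup.

**Lemma 2** *If $B$ is $q$-separated, there is a morphism $\pi$ from words onto a semigroup $F$ with $|F|\le(9/(1-q))^{2d4^d}$ such that $\kappa(B_w)$ depends only on $\pi(w)$.*

Proof: Write $w\sim w'$ if $\kappa(B_{wu})=\kappa(B_{w'u})$ for all words $u$, including the empty one. Since $\kappa(XY)=\kappa(YX)$, this is a congruence. Let $F$ be the quotient. For $|z|=(1+q)/2$ define

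$$f_w(u,z)=\det(zI-B_wB_u)=\sum_{j=0}^d(-1)^jz^{d-j}\operatorname{tr}(\Lambda^jB_w\,\Lambda^jB_u),$$

where $\Lambda^j$ is the exterior power. We have $\delta\le|f_w|\le2^d$ with $\delta=((1-q)/2)^d$. The $f_w$ span a space of bounded functions of complex dimension at most $\sum_j\binom dj^2\le4^d$.

By Rouché's theorem, $\|f_w-f_{w'}\|_\infty<\delta$ implies $w\sim w'$. Comparing volumes of balls gives $|F|\le(1+2^{d+1}/\delta)^{2\cdot4^d}$, which is at most the stated bound. ♢

For an idempotent $e\in F$, the set $T_e=\{B_w:\pi(w)=e\}$ is a semigroup. By continuity of eigenvalues and the gap, $\kappa$ has a constant value $\kappa_e$ on its closure.

Let $T\subseteq T_e$ be a subsemigroup and $E\in\operatorname{cl}T$ an idempotent matrix. Then $E$ has rank $\kappa_e$. Consequently, *every element of the closed semigroup $E(\operatorname{cl}T)E$ acts on $\operatorname{Im}E$ with all eigenvalues of modulus one*.

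We also use two standard facts. Some subsequence of the powers of a power bounded matrix converges to an idempotent. A compact semigroup of invertible matrices is a group and preserves an inner product.

**Lemma 3** *If $B$ is $q$-separated and unbounded, there is an idempotent $e\in F$ such that $ET_eE$ is unbounded for every idempotent $E\in\operatorname{cl}T_e$.*

Proof: Let $X_0$ be the set of letters and

$$X_{h+1}=X_h\cup X_hX_h\cup\bigcup_{e=e^2}\big(X_h\cap\pi^{-1}(e)\big)^+,$$

where $^+$ denotes the generated semigroup. The factorisation forest theorem (Simon, 1990) states that, for any morphism $\pi$ to a finite semigroup, some $X_h$ contains all words. Since $B$ is unbounded, some $T=T_e$ must therefore have a bounded subset $X$ that generates an unbounded semigroup.

Suppose $ETE$ is bounded for an idempotent $E\in\operatorname{cl}T$. With $T^1=T\cup\{I\}$ define the invariant subspaces

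$$V_2=\sum_{u\in T^1}\operatorname{Im}(uE),\qquad V_1=\{x\in V_2:Eux=0\text{ for all }u\in T^1\}.$$

Finitely many vectors $uEx$ span $V_2$, and finitely many $u_j\in T^1$ give a norm $y\mapsto\max_j\|Eu_jy\|$ on $V_2/V_1$. As $Eu_jtuE\in ETE$ for $t\in T$, the semigroup $T$ is bounded on $V_2/V_1$.

Fix $t\in T$. Since $E$ acts as zero on $V_1$ and on $\mathbb C^d/V_2$, the matrix $Et^k$ has $\kappa_e$ eigenvalues of modulus one on $V_2/V_1$. Hence any limit point of $t^k$ on $V_2/V_1$ has rank at least $\kappa_e$. This rank is at most the number of eigenvalues of modulus one of $t$ on that block. So all such eigenvalues of $t$ belong to that block, and $t$ has spectral radius at most $q$ on $V_1$ and on $\mathbb C^d/V_2$.

Split these two outer blocks into irreducible ones. Products decay geometrically there by Lemma 1(i) and (ii). By Lemma 1(iii), $X$ generates a bounded semigroup, a contradiction. ♢

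**Lemma 4** *If $B$ is $q$-separated and unbounded, then*

*(i) $S_W(B)$ is not power bounded for some set $W$ of words of length at most $L(d,q)$;*

*(ii) $\max_{|w|\le k}\|B_w\|\ge ck$ for all large $k$.*

Proof: Both conclusions pass from a subquotient to the whole family, so we replace $B$ by an unbounded subquotient of least dimension. By Lemma 1(i) and minimality, it is block triangular with two bounded diagonal blocks. Take $e$ from Lemma 3 and let

$$W=\{w:\pi(w)=e,\ |w|\le L(d,q)\}.$$

*Reduction to short words.* The map $w\mapsto\pi(w)\otimes\big(1\oplus(B_w\otimes\overline{B_w})\big)$ is multiplicative, with values in the algebra $\mathbb C[F]\otimes(\mathbb C\oplus\mathbb C^{d^2\times d^2})$ of dimension at most $L(d,q)$. The spans of the images of words of length at most $k$ increase strictly until they stabilise. Comparing $e$-components shows that $W\ne\emptyset$, and that for every $t\in T_e$,

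$$t\otimes\bar t\ \text{ is an affine combination of the }B_w\otimes\overline{B_w},\quad w\in W.\tag{3}$$

If some $B_w$ with $w\in W$ is not power bounded, its Jordan form gives both claims, using the set $\{w\}$. Otherwise the semigroup $T$ generated by these matrices has an idempotent $E$ in its closure. Put $G=E(\operatorname{cl}T)E$.

If $G$ were bounded, it would preserve an inner product on $\operatorname{Im}E$. For some positive definite $H$ we would have $(EtE)^*H(EtE)=E^*HE$ for all $t\in T$. The left side is linear in $t\otimes\bar t$, so by (3) the identity would hold on $T_e$, contradicting Lemma 3. Thus $G$ is unbounded.

*Proof of (i).* Suppose $\mathbb E\|Y_k\|^2\le C^2$ for all $k\ge0$. Given $t\in T$, choose $\ell$ with $\beta=\Pr(Y_\ell=t)>0$, and then $k\ge1/\beta$. Cut $Y_{k\ell}$ into $k$ blocks of $\ell$ factors, and let $Z$ count the blocks equal to $t$. Then $\mathbb EZ^2\le2k^2\beta^2$. Let $U_j$ and $U_j'$ be the products before and after block $j$. Independence and the Cauchy–Schwarz inequality give

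$$\beta\sum_{j=1}^k\mathbb E\|U_jtU_j'\|=\mathbb E\big[Z\|Y_{k\ell}\|\big]\le\sqrt2\,k\beta C.$$

Also $\mathbb E\|U_j\|,\mathbb E\|U_j'\|\le C$. Hence there are $y,y'\in T\cup\{I\}$ with

$$\|y\|+\|y'\|+\|yty'\|\le4C.$$

By compactness the same holds for every $t\in G$, with $y,y'\in\operatorname{cl}T\cup\{I\}$. On $\operatorname{Im}E$ the maps $EyE$ and $Ey'E$ are uniformly bounded and have determinant of modulus one, so their inverses are uniformly bounded. Now $(EyE)\,t\,(Ey'E)=Eyty'E$ bounds $t$ uniformly on $G$, a contradiction.

*Proof of (ii).* Write $t=\Delta(t)+\partial(t)$ for the block diagonal and off-diagonal parts. Then $\Delta$ is multiplicative and

$$\partial(st)=\Delta(s)\partial(t)+\partial(s)\Delta(t).\tag{4}$$

The matrix $U=\Delta(E)E+(I-\Delta(E))(I-E)$ satisfies $\Delta(U)=I$ and $UE=\Delta(E)U$. After conjugating by $U$ we may assume $E=\Delta(E)$, so that $\partial(t)=E\partial(t)E$ for $t\in G$.

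Use the operator norm induced by $x\mapsto\sup_w\|\Delta(B_w)x\|_2$, with the empty word included. All diagonal parts then have norm at most one. The compact semigroup $\Gamma=\operatorname{cl}\Delta(G)$ acts invertibly on $\operatorname{Im}E$, so it is a group with identity $E$.

Let $\varepsilon=1/8$ and make the following choices in turn.

1. Choose a finite $\mathcal Z\subset T$ such that every element of $\Gamma$ is within $\varepsilon$ of $\Delta(\mathcal Z)$. Put $R=\max_{z\in\mathcal Z}\|\partial(z)\|$.
2. Choose $t\in G$ with $\tau=\|\partial(t)\|\ge2R+4$.
3. Choose $s\in T$ with $\|\Delta(s)-\Delta(t)\|\le\varepsilon$ and $\|\partial(s)-\partial(t)\|\le1$.

We construct $y_0=I$ and $y_j=y_{j-1}sz_j$, with $z_j\in\mathcal Z$, so that $P_j=\Delta(y_j)$ satisfies

$$\|EP_j-E\|\le\varepsilon.\tag{5}$$

Indeed $EP_{j-1}\Delta(s)E$ lies in $\Gamma$, and it suffices to take $\Delta(z_j)$ within $\varepsilon$ of its inverse.

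For $1\le j\le k$ let $Q_j=\Delta(z_jsz_{j+1}\cdots sz_k)$, so that $P_k=P_{j-1}\Delta(s)Q_j$. Applying (5) at $j-1$ and at $k$ gives $\|\Delta(t)Q_j-E\|\le3\varepsilon$. Hence $\|EQ_j-\eta\|\le3\varepsilon$, where $\eta$ is the inverse of $\Delta(t)$ in $\Gamma$. It follows that

$$\|EP_{j-1}\partial(s)Q_j-\partial(t)\eta\|\le1+\varepsilon\tau+3\varepsilon\tau=1+\tau/2.$$

By (4), $E\partial(y_k)$ is the sum of the $k$ terms $EP_{j-1}\partial(s)Q_j$ and of $k$ terms of norm at most $R$. Moreover $\|\partial(t)\eta\|\ge\tau$, because $\partial(t)\eta\Delta(t)=\partial(t)$. Therefore

$$\|E\partial(y_k)\|\ge k(\tau/2-1-R)\ge k.$$

Since $y_k$ is the product of a word of length $O(k)$, this proves (ii). ♢

Proof of Proposition 1: Necessity in (a) and (b) is clear. Sufficiency in (a) is Lemma 4(i).

(b) Suppose that all $B_w$ satisfy $\texttt{CondE}$ but $B$ is unbounded. Take $e$ from Lemma 3 and an idempotent limit $E$ of powers of an element of $T_e$. The inequality $\operatorname{rank}(I-t^N)\le d-\kappa_e$ holds on $T_e$, hence on its closure.

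For $t\in G=E(\operatorname{cl}T_e)E$, the fixed space of $t^N$ thus has dimension at least $\kappa_e$ and lies in $\operatorname{Im}E$. So $t^N=E$. By Burnside's theorem on complex linear groups of finite exponent, $G$ is finite. This contradicts Lemma 3.

(c) In this part the empty word is allowed. The upper bound $O(k^p)$ is Lemma 1(iii).

Let $\mathfrak A$ be the span of all $B_w$, let $\mathcal F_0$ be the space of linear functionals on $\mathfrak A$ that are bounded on $\{B_w\}$, and let $J\subseteq\mathfrak A$ be its annihilator. Since $\mathcal F_0$ is invariant under left and right translations, $J$ is a two-sided ideal. The family $B$ is bounded in a representation of $\mathfrak A$ exactly when $J$ acts as zero there. By Lemma 1(i), $J^d=0$.

Let $s$ be maximal with $J^s\ne0$, where $J^0=\mathfrak A$. The subspaces $J^j\mathbb C^d$ give $s+1$ bounded diagonal blocks, so $p\le s$. It remains to prove a lower bound $ck^s$ when $s\ge1$.

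Put $\nu_k(f)=\max_{|w|\le k}|f(B_w)|$. We first show that

$$\liminf_{k\to\infty}\nu_k(f)/k>0\qquad\text{for }f\notin\mathcal F_0.\tag{6}$$

Consider the ideal $K=\{X:f(\mathfrak AX\mathfrak A)=0\}$. Left multiplication by the $B_i$ on $\mathfrak A/K$ is a $q$-separated family, by the Cayley–Hamilton theorem. Words of length at most $d^2$ span $\mathfrak A$. Hence the norm of left multiplication by $X$ is equivalent to $\max_{|u|,|v|\le d^2}|f(B_uXB_v)|$, as both are seminorms with kernel $K$. This family is thus unbounded, and Lemma 4(ii) gives (6).

Write the annihilator of $J^2$ as $\mathcal F_1=\mathcal F_0\oplus\mathcal F'$. Left multiplication on $\mathfrak A/J^2$ has the bounded diagonal blocks $J/J^2$ and $\mathfrak A/J$, so $\nu_k(f)\le Ck\|f\|$ on $\mathcal F_1$. The seminorms $\nu_k/k$ are therefore equicontinuous there. By (6) and compactness of the unit sphere, $\nu_k(f')\ge ck\|f'\|$ on $\mathcal F'$ for all large $k$.

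For $f=f_0+f'\in\mathcal F_1$ and $k\ge d^2$ we have $\nu_k(f_0)\le C\|f\|\le C'\nu_k(f)$. Thus $\nu_k(f')\le(1+C')\nu_k(f)$. Since $f=f'$ on $J$, we obtain, for a new constant $c$ and all large $k$,

$$ck\,|f(X)|\le\nu_k(f)\qquad(f\in\mathcal F_1,\ X\in J,\ \|X\|\le1).$$

By the separation theorem in $\mathfrak A/J^2$, the absolutely convex hull $\mathcal B_k$ of $\{B_w:|w|\le k\}$ meets $ckX+J^2$ for every such $X$.

Choose $X_1,\dots,X_s\in J$ of norm one with nonzero product, and $X_j'\in\mathcal B_k\cap(ckX_j+J^2)$. Because $J^{s+1}=0$,

$$(ck)^sX_1\cdots X_s=X_1'\cdots X_s'\in\mathcal B_{sk}.$$

This gives the lower bound, and hence $s=p$. ♢

We now return to iteration (1). Homogenising defines $\tilde A_i$, and also a matrix $M_W$ and a vector $h_W$ of size $n^2+2n$, through

$$\tilde A_i=\begin{pmatrix}A_i&b_i\\0&1\end{pmatrix},\qquad S_W(\tilde A)=\begin{pmatrix}M_W&h_W\\0&1\end{pmatrix}.$$

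Let $\texttt{Fix}(A,b)$ mean that the $\phi_i$ have a common fixed point. Let $\mathcal N_w=\bigcap_{i\text{ in }w}\ker(I-A_i)$, and let $\rho'(w)$ be the spectral radius of the map induced by $A_w$ on $\mathbb K^n/\mathcal N_w$. On the zero space the spectral radius is $0$.

**Theorem 1** *For every finite family of affine maps,*

$$\texttt{Conv}(A,b)\iff\texttt{Fix}(A,b)\wedge\sup_w\rho(A_w)<1,\tag{7}$$

$$\texttt{CondConv}(A,b)\iff\texttt{Fix}(A,b)\wedge\sup_w\rho'(w)<1,\tag{8}$$

*and each of these implies $\texttt{Gap}_q(A)$ for some $q$.*

*Now assume only $\texttt{Gap}_q(A)$. With $W$ ranging over the nonempty sets of words of length at most $L(n+1,q)$,*

$$\texttt{Bounded}(A,b)\iff\texttt{Rad}(A)\wedge\forall W:\ \texttt{CondE}(M_W)\wedge h_W\in\operatorname{Im}(I-M_W).\tag{9}$$

*If, for some $N\ge1$, all eigenvalues of modulus one of all $A_w$ satisfy $\lambda^N=1$, then also*

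$$\texttt{Bounded}(A,b)\iff\texttt{Rad}(A)\wedge\forall w:\ \texttt{CondE}(A_w)\wedge b_w\in\operatorname{Im}(I-A_w).\tag{10}$$

*If $\texttt{Rad}(A)$ fails, $g$ grows exponentially. Otherwise*

$$g(k)\asymp k^p,\qquad p\in\{0,1,\dots,n\},\tag{11}$$

*where $p+1$ is the least number of diagonal blocks in a block triangular form of $\tilde A$ with bounded diagonal blocks.*

Equivalence (7) follows from (Shih et al., 1997), and (8) is a spectral variant of the criterion in (Daubechies & Lagarias, 1992). The main new statements are (9)–(11). For $m=1$ the gap always exists, so the setting of (Merke & Schoknecht, 2004) is covered without restriction.

Proof: We work over $\mathbb C$. We first check that $\texttt{Bounded}(A,b)$ implies that the family $\tilde A$ is bounded. The converse is clear.

The vectors $(x,1)$ span $\mathbb C^{n+1}$, so all trajectories of $\tilde A$ are bounded. Let $V_0$ be the invariant subspace of vectors $v$ with $\sup_w\|\tilde A_wv\|<\infty$. The family is bounded on $V_0$. If $v\notin V_0$, the points $\tilde A_wv$ outside $V_0$ form an unbounded set, since otherwise the points of first entry into $V_0$, and with them the whole orbit, would be bounded. Moving repeatedly to larger points outside $V_0$ would produce an unbounded trajectory. Hence $V_0=\mathbb C^{n+1}$.

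If $\texttt{Rad}(A)$ fails, a periodic order gives exponential growth. If $\texttt{Rad}(A)\wedge\texttt{Gap}_q(A)$ holds, then $\tilde A$ is $q$-separated, and Proposition 1(c) gives (11). Polynomial growth implies $\rho(M_W)\le1$. So (9) and (10) follow from Proposition 1(a), (b) and (2).

For (8), note that the limit of a convergent trajectory is fixed by every map used infinitely often. Thus $\texttt{Fix}$ is necessary, and after a translation we may assume $b=0$.

Assume $\texttt{CondConv}(A,0)$. Then $\|A_w\|\le C$ for some $C\ge1$. Suppose $\rho'(w_j)\to1$. Along a subsequence the $w_j$ use the same letters, so they share one space $\mathcal N$, and $A_{w_j}\to t$. The matrix $t$ is power bounded and has spectral radius one modulo $\mathcal N$. Hence $tv=\lambda v$ for some $v\notin\mathcal N$ and $|\lambda|=1$. Pass to a further subsequence with $\sum_j\|A_{w_j}-t\|\le\varepsilon$. Telescoping gives

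$$\|A_{w_j}\cdots A_{w_1}v-\lambda^jv\|\le C\varepsilon\|v\|.$$

For small $\varepsilon$ these points stay away from $\mathcal N$, although the trajectory through them must converge to a point of $\mathcal N$. This is a contradiction.

Conversely, let $q=\sup_w\rho'(w)<1$. Since $A_w$ is the identity on $\mathcal N_w$, the family is $q$-separated, and the only possible eigenvalue of modulus one is a semisimple $1$. By Proposition 1(b), $\|A_w\|\le C$.

Cut a tail of any order into words containing exactly the letters that recur infinitely often, and let $\mathcal N$ be their common fixed space. Apply Lemma 1(ii) on $\mathbb C^n/\mathcal N$ to the semigroup of all such words. For every $\varepsilon>0$ it gives a time $k$ in the tail and $y\in\mathcal N$ with $\|x(k)-y\|\le\varepsilon$. Then $\|x(l)-y\|\le C\varepsilon$ for $l>k$, so the trajectory is Cauchy. This proves (8).

Finally, all limits equal $0$ exactly when all $\mathcal N_w$ are trivial, which gives (7). ♢

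For a family with algebraic entries that is known to be $q$-separated, with $q$ a given rational, boundedness is therefore decidable. The degree $p$ is also computable: by Proposition 1(a), the existence of a form with a given number of bounded diagonal blocks is a first-order sentence over the reals, and Tarski's theorem applies.

Two examples show that the hypotheses cannot be dropped.

*Single words do not suffice in (9).* Following (Bass, 1980), let $A_1,A_2$ freely generate a subgroup of $SU(2)$, with $b_1=0\ne b_2$. No $A_w$ has eigenvalue $1$, so the right side of (10) holds. If the iteration were bounded, the $\phi_w$ would lie in a compact group and have a common fixed point. But $\phi_1$ fixes only $0$, and $\phi_2$ moves it. Hence $g(k)\asymp k$.

*The gap is needed in (9), (10) and (11).* Take

$$A_1=\begin{pmatrix}1/2&0\\1/2&1\end{pmatrix},\quad A_2=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad b_1=0,\quad b_2=e_1.$$

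Here $\|A_i\|_1\le1$ and $A_2A_1^jA_2=(1-2^{-j})A_2$, so $\|A_w^2\|_1<1$ whenever $w$ contains the letter $2$. If $W$ contains such a word, the linear parts of the random products decay geometrically in mean square, and $S_W(\tilde A)$ is power bounded. All other words have $b_w=0$. Thus the right sides of (9) and (10) hold, for every finite $W$.

Starting from $0$, however, the iterate after each letter $2$ has the form $se_1$, and $\phi_2\circ\phi_1^j$ replaces $s$ by $(1-2^{-j})s+1$. Repeating this with $j=\lceil\log_2k\rceil$ reaches order $k/\log k$ within $k$ steps. Conversely, $s$ increases by at most one at a time, and once $s\ge\sqrt k$ it increases only if $j>\frac12\log_2k$. Hence $g(k)\asymp k/\log k$.

## 3. Application to Reinforcement Learning

Suppose the transitions are divided into $m$ batches, which may be single transitions. In the framework of (Merke & Schoknecht, 2004), batch $i$ is described by real matrices $C_i$ and $D_i$. A transition $x\to z$ contributes the column $\gamma\varphi(z)-\varphi(x)$ to $D_i$, where $\varphi$ is the feature map and $\gamma$ the discount factor. It contributes an update direction to $C_i$, for example $\varphi(x)$ for TD(0). The asynchronous algorithm is

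$$\theta(k+1)=\theta(k)+\alpha_kC_{i_k}\big(D_{i_k}^\top\theta(k)+r(k)\big).\tag{12}$$

Fix $\alpha>0$ and put $A_i=I+\alpha C_iD_i^\top$. The space $\mathcal R_w=\sum_{i\text{ in }w}\operatorname{Im}C_i$ is invariant under $A_w$.

**Corollary 1** *Iteration (12) is bounded for all start values, orders, step sizes $\alpha_k\in[0,\alpha]$ and bounded reward sequences if and only if*

$$\sup_w\rho(A_w|_{\mathcal R_w})<1.\tag{13}$$

Proof: Assume (13). Consider the finite family of updates with step size $\alpha$ and rewards at the vertices of a cube containing all rewards. Each $A_w$ induces the identity modulo $\mathcal R_w$. So the family is $q$-separated for some $q$, its eigenvalues of modulus one equal $1$ and are semisimple, and $b_w\in\mathcal R_w=\operatorname{Im}(I-A_w)$. By (10) its compositions are uniformly bounded. Every step of (12) is a convex combination of these maps and the identity, so the same bound applies.

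Conversely, constant orders and (2) give $\operatorname{Im}C_i=\operatorname{Im}(I-A_i)$. The finite family with reward entries $\pm1$ is uniformly bounded. For a trajectory $v_j=A_{i_j}^\top v_{j-1}$ and the corresponding word $w$ with rewards $r_j$,

$$v_0^\top b_w=\alpha\sum_jv_{j-1}^\top C_{i_j}r_j.$$

Choosing the signs suitably shows that $\sum_j\|C_{i_j}^\top v_{j-1}\|_1<\infty$, so $v_j$ converges. Now apply (8) to the transposed family, whose common fixed spaces are $\mathcal R_w^\perp$. Duality gives (13). ♢

This corollary can be read as an inhomogeneous dual of the bounded variation theorem in (Vladimirov et al., 2000).

### 3.1. Residual Gradient Algorithm

Here $C_i=-D_i$. If $\alpha\|C_i\|_2^2<2$ for all $i$, then each $A_i$ is symmetric, and $\|A_ix\|_2<\|x\|_2$ unless $A_ix=x$. A finite family with the latter property satisfies $\texttt{CondConv}(A,0)$ (Elsner et al., 1990). Since $\mathcal R_w=\mathcal N_w^\perp$, equivalence (8) gives (13).

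The asynchronous residual gradient algorithm is thus bounded for arbitrary features, batches, orders and bounded rewards. When the $C_i$ have orthonormal columns, this recovers the theorem of (Meshulam, 1996).

### 3.2. Uniform RL Algorithm

For other update directions, convergence with zero rewards does not imply boundedness with nonzero rewards. Theorem 1 describes exactly what can happen.

**Corollary 2** *If $\texttt{CondConv}(A,0)$ holds, then iteration (1) is bounded if and only if $b_w\in\operatorname{Im}(I-A_w)$ for all $w$. Otherwise some periodic order diverges and $g(k)\asymp k$.*

Proof: By (8), the family is $q$-separated for some $q$, all $A_w$ satisfy $\texttt{CondE}$, and (10) applies with $N=1$. Since $\tilde A$ has two bounded diagonal blocks, $p\le1$ in (11). ♢

Consider the two transitions used in (Merke & Schoknecht, 2004) as a counterexample for the uniform RL algorithm, now processed one at a time with rewards $r_1,r_2$:

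$$C_1=(1,0)^\top,\qquad C_2=(\tfrac12,\tfrac12)^\top,\qquad D_1=D_2=(\gamma-1,0)^\top.$$

Let the step size be $\alpha$, with $a=\alpha(1-\gamma)\in(0,2)$. Every $\mathcal N_w$ is spanned by $e_2$, and $\rho'(w)\le\max\{|1-a|,1-a/2\}<1$.

If $r_1=r_2$, there is a common fixed point and every order converges. If $r_1\ne r_2$, then $\phi_2\circ\phi_1$ has no fixed point. Indeed, increments along the independent vectors $C_1$ and $C_2$ cancel only if both vanish, which forces $r_1=(1-\gamma)\theta_1=r_2$. The worst-case divergence is therefore exactly linear.

## 4. Conclusions

The classification of a single affine iteration extends to finitely many affine maps in arbitrary order whenever their products have a spectral gap. Given the spectral radius condition, boundedness is determined by finitely many second-moment iterations, and growth has an integer degree. The gap holds for every single map and every convergent family, and it cannot be omitted in general. We give no general procedure for verifying the gap or the spectral radius condition, and we have not tried to optimise the doubly exponential length bound $L$.
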